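# The Weighted Moral Graph Governs Approximate Circuit Size for Every Positive Bounded-Degree Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Junction trees are built from the moral graph of a Bayes net, which is therefore regarded as optimal for inference. We ask whether some other sum-product circuit, allowed to be approximate, can do much better for the *given* distribution. Weight each moral edge by its largest conditional log odds ratio, capped at 1, and let $w$ be the carving width of the weighted graph. For every strictly positive distribution on $n$ variables with bounded domains and a Markov net of bounded degree, we prove that the smallest circuit giving all probabilities within a factor 2 has size at least $\frac12 e^{\Omega(w)}$ and at most $e^{O(w)+\mathrm{polylog}\,n}$. No faithfulness is assumed. In this class, the junction tree is thus optimal up to a polynomial when the weights are bounded below, and it can be far from optimal when they are small. Without any degree bound, we prove that it is optimal up to a polynomial for worst-case tables on every DAG whose variables have at least three values.

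## 1 Introduction

Bayes nets (BN) and Markov nets (MN) are usually learned in order to be queried, so the cost of inference is part of the quality of a learned model. The standard method triangulates the moral graph and propagates messages in a junction tree, at a cost exponential in the treewidth. Gonzales and Jouve (2006) drew a consequence for learning. Under DAG-isomorphism and with sound independence tests, the moral graph can be learned in polynomial time. Since inference starts from this graph, they conclude that their MN is optimal for inference.

This argument compares the moral graph with other graphs only, and three families of methods try to do better. The first compiles the network into an arithmetic circuit, which can exploit regularities in the tables (Darwiche, 2003). The second removes weak dependences and accepts approximate answers (Kjærulff, 1994). The third learns a sum-product network, which may introduce hidden variables and decompose the distribution differently in different contexts (Poon and Domingos, 2011). All three produce circuits. Known treewidth lower bounds do not say how much they can gain on a given positive network, because those bounds either choose the tables adversarially or rely on zero probabilities.

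We answer this question for all strictly positive distributions $P$ whose $n$ variables have at most $q$ values and whose MN has degree at most $\Delta$. Each edge of the MN receives a strength in $(0,1]$, and $w(P)$ denotes the carving width of the weighted graph. If $\sigma_2(P)$ is the size of the smallest circuit approximating $P$ within a factor 2, then

$$c\,w(P)-\ln 2\;\le\;\ln\sigma_2(P)\;\le\;C\,w(P)+C(\log n)^{\Delta+3},$$

where $c,C>0$ depend only on $q$ and $\Delta$. One number per edge therefore determines the logarithm of the best circuit size, up to a constant factor and a polylogarithmic term.

If the strengths are bounded below, $w(P)$ is at least proportional to the treewidth. Context-specific independence, tied parameters, hidden variables and approximation together then gain at most a polynomial over the junction tree, for each network in the class. If the strengths are small, an edge costs only its strength. The circuit achieving this is a junction tree over new hidden variables.

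Two further results change the assumptions. For any DAG whose variables have at least three values, with no bound on degrees, some positive tables force circuit size to be at least a fixed power of the largest table of an optimal junction tree. For bounded degree and conditional probabilities bounded away from zero, the lower bound extends to approximation in total variation, with squared strengths.

Section 2 defines strengths, widths and circuits. Section 3 proves the lower bound and Section 4 constructs the circuit. Section 5 gives the two further results, and Section 6 discusses earlier work and limitations.

## 2 Background

Let $P$ be a strictly positive distribution over a set $\mathcal V$ of $n\ge2$ variables, each having at most $q$ values. Bold letters denote sets of variables. For two variables $X,Y$, put

$$J_{XY}=\max\left|\ln\frac{P(a,b,z)\,P(a',b',z)}{P(a,b',z)\,P(a',b,z)}\right|,\qquad s_{XY}=\min(1,J_{XY}).$$

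The maximum is over values $a,a'$ of $X$, values $b,b'$ of $Y$ and assignments $z$ of the other variables. We call $s_{XY}$ the *strength* of the pair.

The strength vanishes exactly when $X$ and $Y$ are independent given all other variables. The pairs of positive strength thus form the minimal MN $\mathcal G$ of $P$, and separation in $\mathcal G$ implies independence (Pearl, 1988). If $P$ is given by a BN, then $\mathcal G$ is a subgraph of its moral graph. The two are equal under DAG-isomorphism, that is, when the DAG encodes exactly the independences of $P$. We write $\Delta\ge1$ for a bound on the degree of $\mathcal G$.

A *hierarchy* is a rooted binary tree whose leaves are the variables. The set of leaves below a node is a *cluster*. An edge, or any set of variables, *crosses* $\mathbf A$ if it meets both $\mathbf A$ and $\mathcal V\setminus\mathbf A$. Let $s(\mathbf A)$ be the total strength of the edges crossing $\mathbf A$, and define

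$$w(P)=\min_{\text{hierarchies}}\ \max_{\text{clusters }\mathbf A}\ s(\mathbf A).$$

This is the carving width (Seymour and Thomas, 1994) of the weighted graph. It is related to treewidth by the following known result (Vatshelle, 2012; Jeong et al., 2018).

**Fact.** *In a graph with at least one edge and treewidth $\tau$, every hierarchy on the nodes has a cluster crossed by a matching of at least $(\tau+1)/3$ edges.*

A *circuit* is a DAG of gates, each with a set of variables called its *scope*. There are three kinds of gates:

- A leaf computes an indicator $1[X=a]$ and has scope $\{X\}$.
- A product gate multiplies two gates with disjoint scopes, and its scope is their union.
- A sum gate takes a nonnegative linear combination of gates with the same scope, which it inherits.

The output has scope $\mathcal V$, and the *size* is the number of gates and arcs. These are the smooth decomposable circuits, or sum-product networks. Any marginal can be computed from them in linear time. A circuit is *structured* if all its scopes are clusters of one hierarchy. A junction tree whose largest table has $\Gamma$ entries yields an exact circuit of size $O(n\Gamma)$ (Darwiche, 2003).

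A function $Q$ is a *$K$-approximation* of $P$ if $\alpha P\le Q\le K\alpha P$ everywhere, for some $\alpha>0$. Equivalently, the distance of Chan and Darwiche (2005) is at most $\ln K$. Every posterior probability computed from $Q$ is then correct within a factor $K$, whatever the evidence. Conversely, a function with this last property is a $K^2$-approximation. We write $\sigma_K(P)$ for the smallest size of a circuit computing a $K$-approximation.

## 3 Lower bounds from the Markov network

The proof covers a circuit by products across heavy cuts, and then shows that each product accounts for very little of $P$. The first two lemmas are standard in form.

**Lemma 1.** *Let a circuit compute $Q$, and let $\mathcal A$ be a family of sets containing a cluster of every hierarchy. For each gate $g$ with scope $\mathbf A\in\mathcal A$ there are nonnegative functions $f_g$ of $\mathbf A$ and $h_g$ of $\mathcal V\setminus\mathbf A$ such that $f_gh_g\le Q$ and $Q\le\sum_g f_gh_g$.*

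*Proof.* A parse tree is obtained by starting at the output and following one input of each sum gate and both inputs of each product gate. Its value is the product of its weights and leaves, and $Q$ is the sum of these values. Since the inputs of a product have disjoint nonempty scopes, a gate occurs at most once in a parse tree.

In the parse trees containing $g$, the part below $g$ and the remaining part can be chosen independently. Their total value therefore has the form $f_gh_g$, and it is at most $Q$. The scopes in a parse tree are the clusters of a hierarchy, so every parse tree is counted for some $g$. □

If $Q$ is a $K$-approximation, the functions $r_g=f_gh_g/(K\alpha P)$ therefore satisfy

$$r_g\le1\qquad\text{and}\qquad K\sum_g r_g\ge1\quad\text{everywhere.}\tag{1}$$

We will average (1) under the uniform distribution. This is why no lower bound on the probabilities of $P$ is needed.

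The *context* of an edge $XY$ consists of the neighbors of $X$ or $Y$ other than $X$ and $Y$. It has at most $2\Delta-2$ variables. A set of edges is *scattered* if the sets formed by the endpoints and the context of each edge are pairwise disjoint.

**Lemma 2.** *Any set of edges with nonnegative weights has a scattered subset carrying at least a fraction $1/(2\Delta^3)$ of its weight. If $X_1Y_1,\dots,X_kY_k$ are scattered and $z$ assigns all other variables, then*

$$P(x,y\mid z)=\prod_i P_i(x_i,y_i\mid z),$$

*where $P_i$ depends on $z$ only through the context of edge $i$. Moreover, $J_{X_iY_i}$ is the largest absolute log odds ratio of $P_i$ over all values of that context.*

*Proof.* Repeatedly select a heaviest remaining edge and discard all edges having an endpoint within distance 2 of it. There are at most $2\Delta^2$ such endpoints, hence at most $2\Delta^3$ discarded edges, including the selected one. The other claims hold because the context of an edge separates it from the rest of $\mathcal G$. □

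The main step is the next inequality. It is linear in the weak couplings and remains valid when other couplings are arbitrarily large.

**Lemma 3.** *Let $a_1,\dots,a_k\ge0$ and let $f,h\ge0$ be functions on $\{-1,1\}^k$. Suppose that*

$$r(x,y)=f(x)h(y)\exp\Big(-\sum_i a_ix_iy_i\Big)\le1$$

*for all $x,y$. Then the uniform average $\bar r$ of $r$ satisfies $\bar r\le\exp\big(-\frac12\sum_i\min(a_i,\frac19)\big)$.*

*Proof.* Assume $\bar r>0$ and $a_1\ge\dots\ge a_k$. Put $t=-\ln\bar r$. Let $\rho$ be the distribution proportional to $r$, and let $D$ be its Kullback–Leibler divergence from the uniform distribution. Then

$$t-D=-\mathbb E_\rho\ln r\ge0.$$

By the chain rule, $D=\sum_i\epsilon_i^2/2$, where $\epsilon_i\ge0$ and $\epsilon_i^2/2$ is the expected divergence of the law of $(x_i,y_i)$ given $(x_{<i},y_{<i})$. Let $\chi$ be one of $x_i$, $y_i$ and $x_iy_i$, and let $Z$ be any function of $(x_{<i},y_{<i})$. The inequalities of Pinsker and Jensen give

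$$\mathbb E_\rho\big|\mathbb E_\rho[\chi\mid Z]\big|\le\epsilon_i.\tag{2}$$

Fix $j\in\{0,\dots,k-1\}$ and define a second distribution $\pi$. First draw $(x_{\le j},y_{\le j})$ from $\rho$. Then, for $i=j+1,\dots,k$, draw $x_i$ from $\rho(\cdot\mid x_{<i},y_{\le j})$ and $y_i$ from $\rho(\cdot\mid x_{\le j},y_{<i})$, coupled so that they disagree as often as possible. Each of $(x,y_{\le j})$ and $(x_{\le j},y)$ has the same law under $\pi$ as under $\rho$. In particular, $\ln f+\ln h$ has the same finite mean under both, and so does $x_iy_i$ for $i\le j$.

Two signs with means $m,m'$, coupled in this way, have expected product $|m+m'|-1$. For $i>j$, inequality (2) thus gives $\mathbb E_\pi x_iy_i\le2\epsilon_i-1$ and $\mathbb E_\rho x_iy_i\ge-\epsilon_i$. Since $\mathbb E_\pi\ln r\le0$,

$$t-D\;\ge\;\mathbb E_\pi\ln r-\mathbb E_\rho\ln r\;\ge\;\sum_{i>j}a_i(1-3\epsilon_i).\tag{3}$$

Put $b_i=\min(a_i,1/9)$ and $\lambda_i=b_i/a_i$, with $\lambda_i=1$ if $a_i=0$, and put $\lambda_0=0$. The $\lambda_i$ are nondecreasing and at most 1. Multiplying (3) by $\lambda_{j+1}-\lambda_j$ and summing over $j$ gives $t-D\ge\sum_i b_i(1-3\epsilon_i)$. Hence

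$$t\ge\sum_i\Big(\frac{\epsilon_i^2}{2}-3b_i\epsilon_i+b_i\Big)\ge\sum_i\Big(b_i-\frac92b_i^2\Big)\ge\frac12\sum_i b_i.\qquad\square$$

**Theorem 1.** *Let $P$ be strictly positive, with domain sizes at most $q$ and MN degree at most $\Delta$. For every $K\ge1$,*

$$\sigma_K(P)\ge\frac{e^{c\,w(P)}}{K},\qquad c=\frac1{40\,\Delta^3q^{2\Delta+2}}.$$

*Proof.* Apply Lemma 1 to the sets $\mathbf A$ with $s(\mathbf A)\ge w(P)$. By (1), it suffices to show that each $r_g$ has uniform average at most $e^{-cw(P)}$.

Let $\mathbf A$ be the scope of $g$. Lemma 2 gives scattered edges $X_iY_i$, with $X_i\in\mathbf A$ and $Y_i\notin\mathbf A$, whose strengths $s_i$ sum to at least $w(P)/(2\Delta^3)$. Draw a uniform assignment in two stages. First draw the values $z$ of all other variables, together with two independent uniform candidate values for each endpoint. Then draw uniform signs $x_i,y_i$ that select among the candidates.

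Given the first stage, Lemma 2 shows that $\ln P$ equals $\sum_i a_ix_iy_i$ plus a function of $x$ plus a function of $y$. Here $4a_i$ is the log odds ratio of the candidates for edge $i$. After renaming signs we have $a_i\ge0$, and Lemma 3 applies to $r_g$.

The numbers $a_i$ are independent, since the contexts are disjoint. With probability at least $q^{-2\Delta-2}$ we have $4a_i=J_{X_iY_i}$, and then $\min(a_i,1/9)\ge s_i/9$. Using $1-e^{-s/18}\ge s/20$ on $[0,1]$, the average of $r_g$ is at most

$$\prod_i\Big(1-q^{-2\Delta-2}\frac{s_i}{20}\Big)\le e^{-c\,w(P)}.\qquad\square$$

**Corollary 1.** *Suppose in addition that $\mathcal G$ has at least one edge and that all its edges have strength at least $\gamma>0$. Then $\mathcal G$ has a junction tree whose tables have at most $(K\sigma_K(P))^{C}$ entries, where $C=3\ln q/(c\gamma)$.*

*Proof.* Some junction tree has tables of at most $q^{\tau+1}$ entries, and the Fact gives $\tau+1\le3w(P)/\gamma$. □

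Negative weights do not help a structured circuit to escape the bound. The next statement therefore also covers tree tensor networks.

**Proposition 1.** *Under the hypotheses of Theorem 1, a structured circuit with arbitrary real weights that computes a $K$-approximation $Q$ has size at least $K^{-2}e^{w(P)/(6\Delta^3)}$.*

*Proof.* Take a cluster $\mathbf A$ of its hierarchy with $s(\mathbf A)\ge w(P)$. View $Q$ as a matrix with rows indexed by assignments of $\mathbf A$ and columns by assignments of its complement. Grouping the parse trees by their topmost gate of scope $\mathbf A$ shows that the rank is at most the size.

Choose $k$ scattered crossing edges as above. Fix contexts and pairs of values attaining each $J_i=J_{X_iY_i}$, and fix the remaining variables arbitrarily. After reordering and scaling rows and columns, the resulting submatrix of $\alpha P$ is

$$\bigotimes_i\begin{pmatrix}1&e^{-J_i/2}\\ e^{-J_i/2}&1\end{pmatrix}.$$

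The corresponding submatrix $M$ of $Q$ has trace at least $2^k$ and squared Frobenius norm at most $K^2\prod_i(2+2e^{-J_i})$. Therefore

$$\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\|M\|_F^2}\ge K^{-2}\prod_i\frac2{1+e^{-J_i}}\ge K^{-2}e^{\sum_i s_i/3}.\qquad\square$$

## 4 From the Markov net to the circuit

We now build a circuit that nearly attains Theorem 1. In this section, implied constants depend only on $q$ and $\Delta$.

Fix a reference value 0 for each variable. Möbius inversion gives $\ln P=\sum_{\mathbf S}\varphi_{\mathbf S}$, where

$$\varphi_{\mathbf S}(x)=\sum_{\mathbf U\subseteq\mathbf S}(-1)^{|\mathbf S\setminus\mathbf U|}\ln P(x_{\mathbf U},0_{\mathcal V\setminus\mathbf U}).$$

For distinct $X,Y\in\mathbf S$, this is a signed sum of $2^{|\mathbf S|-2}$ log odds ratios of $X$ and $Y$. It therefore vanishes unless $\mathbf S$ is a clique of $\mathcal G$. Call $\mathbf S$ a *factor* if $|\mathbf S|\ge2$ and $\varphi_{\mathbf S}$ is not constant. There are at most $2^\Delta n$ factors. For each of them, define

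$$\psi_{\mathbf S}=\exp(\varphi_{\mathbf S}-\max\varphi_{\mathbf S}),\qquad p_{\mathbf S}=\min(1,\max\varphi_{\mathbf S}-\min\varphi_{\mathbf S}).$$

We call $p_{\mathbf S}$ the *weight* of the factor. It satisfies $1-p_{\mathbf S}\le\psi_{\mathbf S}\le1$, and $p_{\mathbf S}\le2^\Delta s_{XY}$ for any distinct $X,Y\in\mathbf S$. An edge lies in at most $2^\Delta$ cliques, so

$$\sum_{\mathbf S\text{ crossing }\mathbf A}p_{\mathbf S}\le4^\Delta s(\mathbf A).\tag{4}$$

A *product function* is a product of nonnegative functions of single variables. Thus $P$ is a product function times $\prod_{\mathbf S}\psi_{\mathbf S}$. Algorithm COMPRESS replaces a group of factors by a short sum of product functions of the same variables.

**Algorithm COMPRESS**
Input: a set $\mathcal H$ of factors of total weight $W$; an accuracy $\delta\in(0,1/2)$
Output: a sum of product functions

1. $k_0\leftarrow2W+\ln(2/\delta)$; $\;B\leftarrow e^Wq^{(\Delta+1)k_0}$; $\;N\leftarrow\lceil2B^2\delta^{-2}\ln(4q^n)\rceil$
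2. **repeat** lines 3–5 independently $N$ times
3. *open* each $\mathbf S\in\mathcal H$ independently with probability $p_{\mathbf S}$, and set $F_{\mathbf S}\leftarrow1$ for the others
4. for each open $\mathbf S$, draw $a$ uniformly among its $d_{\mathbf S}$ assignments and set $F_{\mathbf S}(x)\leftarrow d_{\mathbf S}\,1[x_{\mathbf S}=a]\,(\psi_{\mathbf S}(a)-1+p_{\mathbf S})/p_{\mathbf S}$
5. record $\prod_{\mathbf S}F_{\mathbf S}$ if at most $k_0$ factors are open, and record 0 otherwise
6. **return** the average of the recorded functions

End of algorithm

As an illustration, take $m$ disjoint binary edges of small weight $\theta$ across a cut. An exact representation needs $2^m$ terms. Only about $\theta m$ edges are open at a time, but listing all such patterns would still cost about $e^{\theta m\ln(1/\theta)}$ terms. Sampling the patterns removes the logarithm.

**Lemma 4.** *We have $N\le e^{O(W)}(n/\delta)^{O(1)}$. With probability at least $1/2$, the output of* COMPRESS *is everywhere between $1-\delta$ and $1+\delta$ times $\prod_{\mathbf S\in\mathcal H}\psi_{\mathbf S}$.*

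*Proof.* The bound on $N$ follows from line 1. Fix $x$ and put $R_{\mathbf S}=F_{\mathbf S}(x)/\psi_{\mathbf S}(x)$. These variables are independent and have mean 1.

A factor can stay closed only if $p_{\mathbf S}<1$, and then $R_{\mathbf S}\le e^{p_{\mathbf S}}$. Since $\psi-1+p\le p\psi$ for $p,\psi\le1$, an open factor has $R_{\mathbf S}\le d_{\mathbf S}\le q^{\Delta+1}$. For the same reason, $\mathbb E\big[R_{\mathbf S}1[\mathbf S\text{ open}]\big]\le p_{\mathbf S}$.

Let $R=\prod R_{\mathbf S}$ and let $k$ be the number of open factors. Then

$$\mathbb E\big[R\,1[k>k_0]\big]\le e^{-k_0}\,\mathbb E[Re^k]\le e^{-k_0}\prod_{\mathbf S}\big(1+(e-1)p_{\mathbf S}\big)\le\delta/2.$$

So $R\,1[k\le k_0]$ lies in $[0,B]$ and has mean in $[1-\delta/2,1]$. By Hoeffding's inequality, an average of $N$ copies deviates from its mean by more than $\delta/2$ with probability at most $2e^{-N\delta^2/(2B^2)}\le q^{-n}/2$. A union bound over $x$ completes the proof. □

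The index of the term chosen for a group acts as a hidden variable. A cluster pays for the whole group as soon as one factor of the group crosses it. Large groups waste weight in this way, while every group also costs a factor $(n/\delta)^{O(1)}$. The next lemma balances the two costs.

Fix a hierarchy $\mathcal T$ attaining $w(P)$, and put $\omega=4^\Delta w(P)$. For a factor $\mathbf S$, let $\mathcal T_{\mathbf S}$ be the smallest subtree connecting its variables. The factor crosses a cluster exactly when $\mathcal T_{\mathbf S}$ contains the tree edge above that cluster. A group *touches* a cluster if one of its factors crosses it.

**Lemma 5.** *The factors can be partitioned into groups such that:*

*(i) for each group, the union of its subtrees $\mathcal T_{\mathbf S}$ is connected;*

*(ii) each cluster is touched by $O((\log n)^{\Delta+2})$ groups, of total weight at most $3\omega$.*

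*Proof.* If $\omega=0$ there are no factors, so assume $\omega>0$.

We first form *classes*. Choose a centroid of $\mathcal T$, that is, a node whose removal leaves components of at most half the size. The factors whose subtrees contain it form one class. Remove the node, and recurse in each component with the factors whose subtrees lie in it.

The recursion has at most $L=\lceil\log_2 2n\rceil$ levels, and the components at a given level are disjoint. The factors crossing a given cluster thus belong to at most $L$ classes. Each factor in a class uses one of the at most three tree edges at its centroid. By (4), a class has weight at most $3\omega$.

Now fix a class and list the leaves from left to right, so that every cluster is an interval. The *load* of a variable is the weight of the factors of the class that contain it. The total load is at most $3(\Delta+1)\omega$. Cut the list greedily into *blocks*: the next block is the longest interval of load at most $\omega/L$, or a single variable if that variable is already heavier. Two consecutive blocks have load above $\omega/L$, so there are $O(L)$ blocks.

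Put two factors of the class in the same group when they meet the same set of blocks. This gives $O(L^{\Delta+1})$ groups per class, which proves the count in (ii). Claim (i) holds because all subtrees in a class contain its centroid.

It remains to bound the weight of the groups touching a cluster $\mathbf A$. In each class, at most two blocks cross $\mathbf A$. They are not single variables, so each has load at most $\omega/L$. The groups meeting such a block therefore weigh at most $2\omega/L$ per class, and at most $2\omega$ over the relevant classes. Any other group touching $\mathbf A$ meets a block inside $\mathbf A$ and a block outside it, so all its factors cross $\mathbf A$. By (4), these groups weigh at most $\omega$ in total. □

**Theorem 2.** *Let $P$ be strictly positive, with domain sizes at most $q$ and MN degree at most $\Delta$. For every $\varepsilon\in(0,1]$, some structured circuit of size*

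$$\exp\Big(O\big(w(P)+(\log n)^{\Delta+2}\log(n/\varepsilon)\big)\Big)$$

*computes a $(1+\varepsilon)$-approximation of $P$.*

*Proof.* Take the groups of Lemma 5 and put $\delta=\varepsilon/(6\cdot2^\Delta n)$. In the factorization of $P$, replace each group by a successful output of COMPRESS, and call the result $Q$. The ratio of the largest to the smallest value of $Q/P$ is at most

$$\Big(\frac{1+\delta}{1-\delta}\Big)^{2^\Delta n}\le e^{\varepsilon/2}\le1+\varepsilon.$$

Give each group a hidden variable indexing its terms. Then $Q$ is a sum, over all values of the hidden variables, of a product $\prod_X u_X$. Here $u_X\ge0$ depends only on $X$ and on the hidden variables of the groups involving $X$.

A *state* of a cluster is an assignment of the hidden variables of the groups touching it. By Lemmas 4 and 5, every cluster has at most

$$M=e^{O(\omega)}(n/\delta)^{O((\log n)^{\Delta+2})}$$

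states. By (i), a group with variables both inside and outside a cluster touches it.

For each cluster $\mathbf A$ and each of its states, create a gate that computes $\prod_{X\in\mathbf A}u_X$, summed over the hidden variables of the groups lying entirely within $\mathbf A$. For a leaf, this is a linear combination of at most $q$ indicators. For an internal node, it is a sum of products of one gate from each child. The sum runs over the pairs of child states that agree with each other and with the given state.

Every group touching $\mathbf A$ touches one of its children, so each pair of child states is used at most once. The root has one state and computes $Q$. The size is $O(nM^2)$. □

For example, take any DAG whose moral graph has bounded degree and linear treewidth, with binary tables within $n^{-1/2}$ of uniform. Every junction tree of the moral graph has size $e^{\Omega(n)}$. But all strengths are $O(n^{-1/2})$, so a circuit of size $e^{O(\sqrt n)}$ answers every query within one percent.

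## 5 Arbitrary DAGs and weaker approximations

Theorem 1 needs its degree bound. Consider a square grid with one extra root $Z$. Each grid variable is a noisy copy of its left neighbor if $Z=0$, and of its upper neighbor if $Z=1$. With constant noise, all grid edges have constant strength, so $w(P)=\Omega(\sqrt n)$. Yet $P$ is a mixture of two sets of chains and has a circuit of linear size. For worst-case tables, however, the degree bound can be removed.

**Theorem 3.** *Let $\mathcal B$ be any DAG whose variables have at least three values each. Let $\Gamma$ be the minimum, over the junction trees of its moral graph, of the size of the largest table. There is a strictly positive $P$, whose independences are exactly those of $\mathcal B$, such that $\sigma_K(P)\ge\Gamma^{1/30}/(4K)$ for all $K\ge1$.*

*Proof.* If $X$ has $q_X$ values, put $b_X=\lfloor\log_2(q_X-1)\rfloor$, so that $\log_2q_X\le2b_X$. Put $\nu=\frac16\log_2\Gamma$. An approximating circuit has a leaf for each value of each variable. If some $b_X\ge\nu$, the bound therefore holds for every positive distribution. We assume that all $b_X<\nu$. In particular, the moral graph has an edge.

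*The graph of bits.* Identify $2^{b_X}$ values of $X$, called *active*, with vectors of $b_X$ signs, called its bits. At least one value stays inactive. Let $\mathcal G'$ join two bits when their variables are equal or adjacent in the moral graph, and let $\tau'$ be its treewidth.

In a tree decomposition of $\mathcal G'$, replace each bag by the variables all of whose bits it contains. Every clique lies in a bag, so this yields a tree decomposition of the moral graph. Hence $\log_2\Gamma\le2(\tau'+1)$.

Extend any hierarchy on $\mathcal V$ to the bits. By the Fact, some cluster is crossed by a matching of at least $\nu$ edges of $\mathcal G'$. Since all $b_X<\nu$, this cluster does not lie within one variable. Lemma 1 therefore applies to the family $\mathcal A$ of sets of variables crossed by such a matching.

*The tables.* Let $\Lambda$ be the number of bits. Number the edges of $\mathcal G'$ as $1,2,\dots$, give edge $e=uv$ the coefficient $a_e=2^e\Lambda$, and put $H=\sum_e a_ex_ux_v$. Assign each term to a family of $\mathcal B$ (a variable and its parents) containing both bits.

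When the parents of $X$ are active, give each active value of $X$ probability $\theta$ times the exponential of the sum of the terms assigned to its family. For small $\theta>0$ a positive remainder is left, which the inactive values share. When some parent is inactive, let $X$ be uniform. This defines a positive distribution $P_0$, equal to $\theta^ne^H$ on active assignments.

*The bound.* Take a $K$-approximation of $P_0$ and a function $r=r_g$ from (1), with scope $\mathbf A\in\mathcal A$. Build a matching $e_1,\dots,e_k$ across $\mathbf A$ greedily, always taking the available edge of largest coefficient. It is maximal, so $k\ge\nu/2$.

Write active assignments as $(x,y)$, according to the two sides of the cut. Suppose that $(x,y)$ and $(x',y')$ agree on the unmatched bits and on $e_1,\dots,e_{i-1}$, and equal $(+,+)$ and $(-,-)$ respectively on $e_i$. Then

$$r(x,y)\,r(x',y')=r(x,y')\,r(x',y)\,\exp\Big(-\sum_{e=uv\text{ crossing}}a_e(x_u-x'_u)(y_v-y'_v)\Big).$$

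Only edges disjoint from $e_1,\dots,e_{i-1}$ contribute to the sum. Among them, $e_i$ has the largest coefficient, and it exceeds the total of all smaller coefficients by $2\Lambda$. The sum is thus at least $8\Lambda$. Since $r\le1$, the two values on the left cannot both exceed $e^{-4\Lambda}$.

Consequently, among the active assignments with $r>e^{-4\Lambda}$, edge $e_i$ takes at most three values once the unmatched bits and the earlier edges are fixed. The average of $r$ over active assignments is therefore at most $(3/4)^k+e^{-4\Lambda}\le2(3/4)^k$. By (1),

$$\sigma_K(P_0)\ge\frac{(4/3)^{\nu/2}}{2K}\ge\frac{\Gamma^{1/30}}{2K}.$$

Finally, almost all tables on $\mathcal B$ have exactly the independences of $\mathcal B$ (Meek, 1995). Choose such a $P$ that is a 2-approximation of $P_0$. Then $\sigma_K(P)\ge\sigma_{2K}(P_0)$. □

We return to bounded degree. A learned model is often only required to be close to $P$ in total variation, which lets it ignore unlikely evidence. Let $w_2(P)$ be defined like $w(P)$, with squared strengths.

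**Theorem 4.** *Suppose that the MN of $P$ has degree at most $\Delta$, and that each value of each variable has probability at least $\eta>0$ given any values of the others. A circuit computing a distribution $Q$ within total variation distance $\delta<1$ of $P$ has size at least*

$$(1-\delta)\exp\Big(\frac{\eta^{2\Delta+2}}{16\Delta^3}\,w_2(P)\Big).$$

*Proof.* Apply Lemma 1 to the sets crossed by total squared strength at least $w_2(P)$. Summing over all assignments,

$$1-\delta\le\sum\min(P,Q)\le\sum_g\sum\sqrt{P\,f_gh_g}.$$

Fix $g$ and take scattered crossing edges with $\sum_i s_i^2\ge w_2(P)/(2\Delta^3)$. Let $\mu_i(z)$ be the largest singular value of the entrywise square root of $P_i(\cdot,\cdot\mid z)$. Let $m(z)$ be the sum of $f_gh_g$ over the endpoints, with $z$ fixed. Since $f_gh_g\le Q$, we have $\sum_z m(z)\le1$. Largest singular values multiply under tensor products, so

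$$\sum\sqrt{P\,f_gh_g}\le\sum_z\sqrt{P(z)m(z)}\prod_i\mu_i(z)\le\Big(\mathbb E_P\prod_i\mu_i^2\Big)^{1/2}.$$

The matrix $\sqrt{P_i}$ has Frobenius norm 1, so $\mu_i\le1$, and its entries are at least $\eta$. In a context attaining $J_{X_iY_i}$, it has a $2\times2$ minor of absolute value at least $\eta^2s_i/2$. Its second singular value is then at least this large, which gives $\mu_i^2\le1-\eta^4s_i^2/4$.

That context has probability at least $\eta^{2\Delta-2}$ given any values of the other contexts. Hence $\mathbb E_P\prod_i\mu_i^2\le\prod_i(1-\eta^{2\Delta+2}s_i^2/4)$, and the claim follows. □

So, for fixed $\Delta$, $\eta$ and $\delta$, and strengths bounded below, the junction tree remains optimal up to a polynomial. The squares in Theorem 4 cannot be removed.

**Proposition 2.** *On a 3-regular graph, let $P(x)$ be proportional to $\Psi(x)=\prod_{uv}(1+\theta x_ux_v)$, where $x\in\{-1,1\}^n$ and $0<\theta\le1/20$. For every $\delta\in(0,1)$, some circuit of size $O(n\delta^{-2}e^{33\theta^2n})$ computes a distribution within total variation distance $\delta$ of $P$.*

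*Proof.* Keep each edge independently with probability $1/20$, and let $F$ be the product of $1+20\theta x_ux_v$ over the kept edges. For every $x$, we have $F\ge0$, $\mathbb EF=\Psi$ and $\mathbb EF^2\le(1+22\theta^2)^{3n/2}\Psi^2$. An average $\bar F$ of $N$ independent copies thus satisfies

$$\mathbb E\|\bar F-\Psi\|_1\le(e^{33\theta^2n}/N)^{1/2}\,\|\Psi\|_1.$$

A node lies in at most $(3e)^{k-1}$ subtrees with $k$ nodes. Its component $C(u)$ therefore has at least $k$ nodes with probability at most $(3e/20)^{k-1}$. Tabulating each component gives a circuit for $F$ of size $O(\sum_u2^{|C(u)|})$, whose expectation is $O(n)$. Take $N=\lceil9\delta^{-2}e^{33\theta^2n}\rceil$. By Markov's inequality, some outcome has both its error and its total size within three times their expectations. Normalizing $\bar F$ gives the result. □

On graphs of linear treewidth, $w_2(P)=\Theta(\theta^2n)$, so the exponent in Theorem 4 has the right order. With $\theta=n^{-1/2}$, a single distribution has three very different costs. Its junction trees have size $e^{\Theta(n)}$, its best 2-approximation has size $e^{\Theta(\sqrt n)}$, and size $O(n)$ suffices for any fixed error in total variation.

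## 6 Related works and limitations

Chandrasekaran et al. (2008) and Kwisthout et al. (2010) show, under complexity hypotheses, that unbounded treewidth makes inference hard. Their results apply to all algorithms, but the tables are chosen by a reduction. Our bounds apply to circuits and are unconditional.

The closest result we know is that of Amarilli et al. (2020). They prove that every monotone CNF of bounded arity and degree needs decomposable Boolean circuits of size exponential in its treewidth. Selecting well-separated constraints across a cut, as in Lemma 2, comes from this line of work. Such Boolean bounds rely on zeros and say nothing about a positive distribution. Korhonen (2021) proves a bound $2^{\Omega(\tau/\Delta)}$ for tropical circuits computing maximum-weight independent sets. Komarath et al. (2023) determine the exact monotone exponent for a fixed graph and a growing domain, with the table entries as inputs. Theorem 3 has fixed tables, allows three values per variable, and loses nothing with the degree.

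Lower bounds for specially constructed functions, exact or approximate, appear in Martens and Medabalimi (2014), de Colnet and Mengel (2020), and Leland and Choi (2025). To our knowledge, upper and lower bounds matching in the order of the exponent, for every positive bounded-degree network and in terms of its own parameters, were not previously available.

Several ingredients are borrowed. Lemma 1 is the parse tree argument of Jerrum and Snir (1982); see also Bova et al. (2016). Opening factors at random is the random-cluster representation of Edwards and Sokal (1988). Sampling a short list of hidden states is Wyner's (1975) soft covering. For identical independent pairs across a single cut, pointwise approximation is the subject of Yu and Tan (2020), whose bounds also optimize over couplings. The sequential coupling in Lemma 3 is in the style of Marton (1986). What is added here is the treatment of couplings of arbitrary sizes under one measure valid for all cuts, and the simultaneous compression of all cuts of a hierarchy.

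The results have definite limits. Algorithms that do not produce a circuit, such as sampling methods, can be faster than our lower bounds. The constants in Theorems 1, 2 and 4 depend exponentially on $\Delta$, and the tables in Theorem 3 contain extremely small probabilities. Theorem 2 starts from a good hierarchy, and we do not give an efficient way of finding one. We also do not know whether its polylogarithmic term can be reduced to $O(\log n)$, nor which width characterizes circuit size under total variation for arbitrary strengths.

## References

A. Amarilli, F. Capelli, M. Monet, and P. Senellart. 2020. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems*, 64.

S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. 2016. Knowledge compilation meets communication complexity. In *Proceedings of IJCAI*.

H. Chan and A. Darwiche. 2005. A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning*, 38.

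V. Chandrasekaran, N. Srebro, and P. Harsha. 2008. Complexity of inference in graphical models. In *Proceedings of UAI*.

A. de Colnet and S. Mengel. 2020. Lower bounds for approximate knowledge compilation. In *Proceedings of IJCAI*.

A. Darwiche. 2003. A differential approach to inference in Bayesian networks. *Journal of the ACM*, 50.

R.G. Edwards and A.D. Sokal. 1988. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38.

C. Gonzales and N. Jouve. 2006. Learning Bayesian networks structure using Markov networks. In *Proceedings of PGM*.

J. Jeong, S.H. Sæther, and J.A. Telle. 2018. Maximum matching width: New characterizations and a fast algorithm for dominating set. *Discrete Applied Mathematics*, 248.

M. Jerrum and M. Snir. 1982. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29.

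U. Kjærulff. 1994. Reduction of computational complexity in Bayesian networks through removal of weak dependences. In *Proceedings of UAI*.

B. Komarath, A. Pandey, and C.S. Rahul. 2023. Monotone arithmetic complexity of graph homomorphism polynomials. *Algorithmica*, 85.

T. Korhonen. 2021. Lower bounds on dynamic programming for maximum weight independent set. In *Proceedings of ICALP*.

J. Kwisthout, H.L. Bodlaender, and L.C. van der Gaag. 2010. The necessity of bounded treewidth for efficient inference in Bayesian networks. In *Proceedings of ECAI*.

J. Leland and Y. Choi. 2025. On the hardness of approximating distributions with tractable probabilistic models. In *Proceedings of NeurIPS*.

J. Martens and V. Medabalimi. 2014. On the expressive efficiency of sum product networks. arXiv:1411.7717.

K. Marton. 1986. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32.

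C. Meek. 1995. Strong completeness and faithfulness in Bayesian networks. In *Proceedings of UAI*.

J. Pearl. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

H. Poon and P. Domingos. 2011. Sum-product networks: A new deep architecture. In *Proceedings of UAI*.

P.D. Seymour and R. Thomas. 1994. Call routing and the ratcatcher. *Combinatorica*, 14.

M. Vatshelle. 2012. *New Width Parameters of Graphs*. PhD thesis, University of Bergen.

A.D. Wyner. 1975. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21.

L. Yu and V.Y.F. Tan. 2020. On exact and ∞-Rényi common informations. *IEEE Transactions on Information Theory*, 66.
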